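# Sharp Bounds for Partial Regularizers of Matrix Differences and Exact Penalization of Singular Value Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The exact penalty theory of Lu, Li and Xiang measures the discrepancy between two matrices by $\sum_i\phi(\sigma_i(X-Y))$, where $\phi$ is a non-decreasing regularizer. We ask how small this quantity, or its partial version $\sum_{i>r}\phi(\sigma_i(X-Y))$, can be when the singular values of $X$ and $Y$ are given. We obtain the exact value for every concave and every convex $\phi$, which yields the optimal form of the Yue–So inequality. For an arbitrary non-decreasing $\phi$, we determine the value within a factor of 2 in every dimension. The latter result rests on an approximate solution of Horn's problem: if a vector $c$ satisfies an explicit list of quadratically many inequalities of Thompson–Freede type, then some pair with the given singular values has $\sigma(X-Y)\le 2c$. The constant 2 is optimal in both statements. As applications, we derive exact penalties for closed constraints on singular values, and we find the sharp loss in passing from the vector to the matrix Lipschitz condition of that theory.

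**Keywords:** partial regularization, singular value inequalities, Horn's problem, Thompson–Freede inequalities, exact penalty.

**AMS subject classifications:** 15A18, 15A42, 90C26, 90C30

## 1 Introduction

Regularizers built from singular values are a standard tool in low-rank optimization. Let $q=\min(m,n)$, and let $\sigma(X)=(\sigma_1(X),\dots,\sigma_q(X))$ list the singular values of $X\in\Re^{m\times n}$ in non-increasing order. Throughout, $\phi:\Re_+\to\Re_+$ is non-decreasing with $\phi(0)=0$. Lu, Li and Xiang [9] gave conditions under which the partial regularizer $\sum_{i>r}\phi(\sigma_i(X))$ is an exact penalty for the constraint $\mathrm{rank}(X)\le r$ (see also [3, 13]). Their analysis is based on the function

$$\Phi(X,Y)=\sum_{i=1}^q\phi(\sigma_i(X-Y)). \tag{1}$$

The objective $g$ is required to satisfy

$$|g(X)-g(Y)|\le L\,\Phi(X,Y), \tag{2}$$

and a constraint $X\in\Omega$ is penalized by $\min_{Y\in\Omega}\Phi(X,Y)$.

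Suppose that one wishes to check (2) for a function of the singular values, or to evaluate this penalty for a general constraint on them. Either task leads to the case $r=0$ of the problem

$$D_{\phi,r}(a,b)=\inf\Big\{\sum_{i=r+1}^q\phi(\sigma_i(X-Y)):\ \sigma(X)=a,\ \sigma(Y)=b\Big\}, \tag{3}$$

where $0\le r<q$. Two lower bounds for (3) are used in [9]. The first comes from Mirsky's theorem [12] and is attained when $X$ and $Y$ have the same singular vectors:

$$D_{\phi,0}(a,b)=\sum_i\phi(|a_i-b_i|)\qquad\text{for convex }\phi. \tag{4}$$

The second was conjectured by Miao and proved by Yue and So [17] (see also [1, 4]):

$$D_{\phi,0}(a,b)\ge\sum_i|\phi(a_i)-\phi(b_i)|\qquad\text{for concave }\phi. \tag{5}$$

The $\ell_p$ $(0<p<1)$, Log, Capped-$\ell_1$, MCP and SCAD regularizers are all concave, and for them neither right-hand side gives the value of (3) in general. For example, let $\phi(t)=t^p$, $b_i=T+2(q-i)$ and $a_i=b_i+1$. The sum in (4) equals $q$, and the sum in (5) tends to $0$ as $T\to\infty$. We will see that the true value is $q^p$. For a regularizer such as $\log(1+t^2)$, neither bound applies.

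In this paper we study (3) for all $\phi$ and $r$ through the set

$$\mathcal S(a,b)=\{\sigma(X-Y):\ \sigma(X)=a,\ \sigma(Y)=b\}.$$

For $0\le k<q$, define $d^k\in\Re^{q-k}$ by

$$d^k_i=\max\{a_{i+k}-b_i,\ b_{i+k}-a_i,\ 0\},$$

and write $d^k_{[i]}$ for its $i$th largest entry. Let $\mathcal P(a,b)$ be the polyhedron of all $c_1\ge\dots\ge c_q\ge0$ that satisfy the $q(q+1)/2$ inequalities

$$c_{k+1}+\dots+c_{k+h}\ \ge\ d^k_{[1]}+\dots+d^k_{[h]}\qquad(k\ge0,\ h\ge1,\ k+h\le q). \tag{6}$$

Finally, let $N_a(t)=\#\{i:a_i>t\}$ and

$$w_k=w_k(a,b)=\mathrm{meas}\{t\ge0:\ |N_a(t)-N_b(t)|\ge k\},\qquad k=1,\dots,q. \tag{7}$$

Our results are as follows.

(i) The necessary conditions (6) are sufficient up to a factor of 2. That is, $\mathcal S(a,b)\subseteq\mathcal P(a,b)$, and for every $c\in\mathcal P(a,b)$ there is some $\nu\in\mathcal S(a,b)$ with $\nu\le2c$ entrywise.

(ii) For every $\phi$ and $r$, minimizing $\sum_{j>r}\phi(c_j)$ over $\mathcal P(a,b)$ gives $D_{\phi,r}(a,b)$ within a factor of 2. Neither here nor in (i) can 2 be replaced by a smaller constant.

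(iii) If $\phi$ is concave, then $D_{\phi,r}(a,b)=\sum_{k>r}\phi(w_k)$. If $\phi$ is convex, then $D_{\phi,r}(a,b)=\sum_i\phi(d^r_i)$.

The possible spectra of a matrix sum are described exactly by the solution of Horn's problem [7, 8] (see [5]). That description uses a recursively defined list of exponentially many inequalities, or else auxiliary variables. The inequalities (6) come from a small and explicit subfamily due to Thompson and Freede [16], and their singular value form is essentially inequality (21) of Audenaert [1]. For integer data and positive semidefinite differences, they correspond to the row overlap conditions of McNamara [11], who proved necessity and observed that sufficiency fails. To our knowledge, no converse up to a dimension-free constant was known. This converse is our main contribution.

The formulas in (iii) have closer precedents. The extremal spectra behind them are analogues of the most and least dominant Littlewood–Richardson fillings in [11, Proposition 3.1 and the proof of Theorem 3.8]. The tail estimates used for concave $\phi$ are a singular value version of the bound of Hundertmark and Simon [6] on the spectral shift function. The case in which $\Phi$ is the rank of $X-Y$ goes back to Thompson [15].

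Section 2 treats positive semidefinite perturbations of symmetric matrices and contains the main argument. Section 3 proves (i)–(iii). Section 4 applies them to exact penalization, and Section 5 concludes.

### 1.1 Notations

We write $[N]=\{1,\dots,N\}$ and $t_+=\max(t,0)$, and "meas" denotes Lebesgue measure. Inequalities between vectors are entrywise. The set of non-increasing vectors in $\Re^N$ is $\mathcal D_N$, and $\mathcal D_N^+$ consists of its nonnegative members. A partition is an integer member of $\mathcal D_N^+$. The eigenvalue vector of a symmetric matrix $A$ is $\mathrm{eig}(A)\in\mathcal D_N$.

For $x,y\in\Re_+^N$, we write $x\prec_w y$ if $\sum_{i\le h}x_{[i]}\le\sum_{i\le h}y_{[i]}$ for all $h$. We use the following standard facts [10]. The relation $x\prec_w y$ holds if and only if $\sum_i(x_i-l)_+\le\sum_i(y_i-l)_+$ for all $l\ge0$. It implies $\sum_i\phi(x_i)\le\sum_i\phi(y_i)$ for convex non-decreasing $\phi$, and $\sum_iz_ix_i\le\sum_iz_{[i]}y_{[i]}$ for $z\in\Re^N_+$.

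## 2 Some general results for symmetric matrices

For $\alpha,\beta\in\mathcal D_N$, let

$$\mathcal S_+(\alpha,\beta)=\{\mathrm{eig}(B-A):\ \mathrm{eig}(A)=\alpha,\ \mathrm{eig}(B)=\beta,\ B-A\succeq0\},$$

where $A$ and $B$ are real symmetric. The *counting function* of $(\alpha,\beta)$ is

$$\xi(t)=\#\{i:\alpha_i\le t<\beta_i\}.$$

The indices counted here are consecutive, so exactly $(\xi(t)-k)_+$ indices $i$ satisfy $\alpha_i\le t<\beta_{i+k}$. Hence

$$\int(\xi(t)-k)_+\,dt=\sum_{i=1}^{N-k}(\beta_{i+k}-\alpha_i)_+,\qquad k=0,1,\dots. \tag{8}$$

We start with two constructions. The first uses one rank-one update for each level set of $\xi$.

**Lemma 2.1.** *Suppose that $\alpha\le\beta$. Let $E_k=\{t:\xi(t)\ge k\}$ and $\omega_k=\mathrm{meas}(E_k)$ for $k\in[N]$. Then $\omega\in\mathcal S_+(\alpha,\beta)$.*

*Proof.* Since $\alpha\le\beta$, we have $\xi(t)=\#\{i:\alpha_i\le t\}-\#\{i:\beta_i\le t\}$. Each nonempty $E_k$ is a union of intervals $[x_i,y_i)$ with $x_1<y_1<\dots<x_h<y_h$. An upward jump of $\xi$ of size $j$ produces a left endpoint in exactly $j$ of the sets $E_k$. A downward jump produces right endpoints in the same way. Therefore, as multisets, $\alpha$ consists of all the left endpoints together with some list $Z$, and $\beta$ consists of all the right endpoints together with the same list $Z$.

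Fix a nonempty $E_k$ and choose $v\in\Re^h$ with

$$v_i^2=(y_i-x_i)\prod_{j\ne i}\frac{x_i-y_j}{x_i-x_j}>0.$$

The characteristic polynomial of $\mathrm{Diag}(x)+vv^T$ is $\prod_j(t-x_j)-\sum_iv_i^2\prod_{j\ne i}(t-x_j)$. It is monic and agrees with $\prod_j(t-y_j)$ at $x_1,\dots,x_h$, so its roots are $y_1,\dots,y_h$. Comparing traces gives $\|v\|^2=\omega_k$.

Let $A$ be the direct sum of $\mathrm{Diag}(Z)$ and the matrices $\mathrm{Diag}(x)$ for all $k$. Let $B$ be the corresponding direct sum of $\mathrm{Diag}(Z)$ and the matrices $\mathrm{Diag}(x)+vv^T$. Then $\mathrm{eig}(B-A)=\omega$. ∎

The second construction removes the $r$ leading eigenvalues of the difference from consideration.

**Lemma 2.2.** *Suppose that $\alpha\le\beta$ and $0\le r<N$. Let $\gamma_i=\max(\alpha_i,\beta_{i+r})$, where $\beta_j=-\infty$ for $j>N$. Then $\gamma\in\mathcal D_N$, $\alpha\le\gamma\le\beta$, and*

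$$(\gamma_{i+k}-\alpha_i)_+=(\beta_{i+k+r}-\alpha_i)_+\qquad(k\ge0,\ i+k\le N). \tag{9}$$

*Moreover, for each $\mu\in\mathcal S_+(\alpha,\gamma)$ there is some $\nu\in\mathcal S_+(\alpha,\beta)$ with $\nu_{r+j}\le\mu_j$ for all $j\in[N-r]$.*

*Proof.* The first assertions follow from the monotonicity of $\alpha$ and $\beta$. Let $A\preceq G$ have eigenvalues $\alpha$ and $\gamma$, with $\mathrm{eig}(G-A)=\mu$. Since $\beta_{i+r}\le\gamma_i$ for all $i$, the counting function of $(\gamma,\beta)$ is at most $r$. By Lemma 2.1 and an orthogonal change of basis, there is some $B\succeq G$ with $\mathrm{eig}(B)=\beta$ and $\mathrm{rank}(B-G)\le r$. By Weyl's inequality, $\nu=\mathrm{eig}(B-A)$ has the required property. ∎

We next recall what is needed about Horn's problem, following [2, Section 2]. For $I=\{i_1<\dots<i_u\}$ and $S\subseteq[u]$, let

$$\pi(I)=(i_u-u,\dots,i_1-1),\qquad I\circ S=\{i_s:s\in S\}.$$

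The sets $T_u^N\subseteq\overline T_u^N$ of triples $(I,J,K)$ of $u$-element subsets of $[N]$ are defined recursively. A triple belongs to $\overline T_u^N$ if

$$\sum_{s=1}^u(i_s-s)\ \ge\ \sum_{s=1}^u(j_s-s)+\sum_{s=1}^u(k_s-s) \tag{10}$$

and the same inequality holds for $(I\circ I',J\circ J',K\circ K')$ whenever $(I',J',K')\in T_v^u$ with $v<u$. It belongs to $T_u^N$ if, in addition, (10) is an equality. We write $\mathrm{LR}(\alpha,\nu;\beta)$ for the Littlewood–Richardson coefficient. It is unchanged when all three partitions are conjugated, and it vanishes unless $\nu\le\beta$.

**Proposition 2.3.** *Let $\alpha,\beta,\nu\in\mathcal D_N$.*

*(a)* [5, Theorems 1 and 3] *There are real symmetric $A,B$ with $\mathrm{eig}(A)=\alpha$, $\mathrm{eig}(B)=\beta$ and $\mathrm{eig}(B-A)=\nu$ if and only if $\sum_i\beta_i=\sum_i\alpha_i+\sum_i\nu_i$ and*

$$\sum_{i\in I}\beta_i\le\sum_{j\in J}\alpha_j+\sum_{k\in K}\nu_k\qquad\forall (I,J,K)\in T_u^N,\ u\in[N]. \tag{11}$$

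*(b)* [5, Theorems 11 and 12] *If $\alpha,\beta,\nu$ are partitions, such matrices exist if and only if $\mathrm{LR}(\alpha,\nu;\beta)>0$. Also, $(I,J,K)\in T_u^N$ if and only if $\mathrm{LR}(\pi(J),\pi(K);\pi(I))>0$.*

*(c)* [2, Proposition 2.5(1)] *If $(I,J,K)\in\overline T_u^N$ and $(I',J',K')\in\overline T_v^u$, then $(I\circ I',J\circ J',K\circ K')\in\overline T_v^N$.*

*(d)* [2, Proposition 3.2] *Suppose that $\alpha\le\beta$, $\nu\ge0$ and (11) holds. Then some $\mu\in\mathcal S_+(\alpha,\beta)$ satisfies $\mu\le\nu$. If $\alpha,\beta,\nu$ are integral, then $\mu$ can be chosen integral.*

Part (d) is the cited interpolation result applied between $(\beta;\alpha,\nu)$ and $(\beta;\alpha,0)$, with real matrices supplied by (a). Its additional hypothesis is $\sum_{i\notin I}\beta_i\ge\sum_{j\notin J}\alpha_j$ for all $(I,J,K)\in T^N_u$. This follows from $\beta\ge\alpha$ and from (a) with $B=A$.

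We say that $c\in\mathcal D_N^+$ *covers* $(\alpha,\beta)$ if

$$\sum_{i=1}^{N-k}(\beta_{i+k}-\alpha_i-l)_+\le\sum_{j=k+1}^N(c_j-l)_+\qquad\forall\,l\ge0,\ \ k=0,\dots,N-1. \tag{12}$$

By the characterization of $\prec_w$, this is equivalent to

$$\sum_{i\in S}(\beta_{i+k}-\alpha_i)\le c_{k+1}+\dots+c_{k+|S|}\qquad\forall\,S\subseteq[N-k],\ \ k=0,\dots,N-1. \tag{13}$$

These are the Thompson–Freede inequalities in which $K$ consists of consecutive integers. The following theorem shows that they control all the Horn inequalities.

**Theorem 2.4.** *Let $\alpha,\beta\in\mathcal D_N$, and suppose that $c\in\mathcal D_N^+$ covers $(\alpha,\beta)$. Then every $(I,J,K)\in\overline T_u^N$ with $u\in[N]$ satisfies*

$$\sum_{s=1}^u(\beta_{i_s}-\alpha_{j_s})\le\sum_{s=1}^u(2c_{k_s}-c_{k_u}). \tag{14}$$

*Proof.* We use induction on $u$, assuming (14) for all smaller triples and all admissible $\alpha,\beta,c$. Subtract $c_{k_u}$ from each entry of $\beta$, and replace each $c_j$ by $(c_j-c_{k_u})_+$. This preserves (12) and lowers both sides of (14) by $uc_{k_u}$. We may therefore assume that $c_{k_u}=0$. Put

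$$\ell_s=(\beta_{i_s}-\alpha_{j_s})_+,\qquad\Gamma_h=\sum_{s=1}^hc_{k_s},\qquad\kappa_s=k_s-s,$$

and note that $0\le\kappa_1\le\dots\le\kappa_u$. Suppose for contradiction that (14) fails. Then

$$\sum_{s=1}^u\ell_s>2\Gamma_u. \tag{15}$$

*Step 1: subtriples.* Let $h\ge0$, and let $S\subseteq[u-h]$ have $v\ge1$ elements. The triple $(S+h,\ S,\ [v]+h)$ has partitions $\pi(S)+(h,\dots,h)$, $\pi(S)$ and $(h,\dots,h)$. These are realized by adding $h$ times the identity to a diagonal matrix, so the triple lies in $T_v^u$ by Proposition 2.3(b). Proposition 2.3(c) then gives

$$\big(\{i_{s+h}\}_{s\in S},\ \{j_s\}_{s\in S},\ \{k_{h+1},\dots,k_{h+v}\}\big)\in\overline T_v^N. \tag{16}$$

Applying (10) to this triple with $h=0$, we obtain

$$\sum_{s\in S}(i_s-j_s)\ge\kappa_1+\dots+\kappa_{|S|}\qquad\forall S\subseteq[u]. \tag{17}$$

*Step 2: counting functions.* Call $s$ *active* at $t$ if $\alpha_{j_s}\le t<\beta_{i_s}$. Let $\delta(t)$ be the number of active indices, and let $\eta=\xi-\delta$. Then $\int\delta=\sum_s\ell_s$.

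If $\delta(t)>0$, the active indices form an interval $\{s',\dots,s''\}$, and $\xi(t)$ counts every $i$ with $j_{s'}\le i\le i_{s''}$. Thus $\eta(t)\ge(i_{s''}-s'')-(j_{s'}-s')$. Since $i_s-s$ and $j_s-s$ are non-decreasing in $s$, this and (17) yield

$$\eta(t)\ge i_s-j_s\ge\kappa_1\qquad\text{whenever $s$ is active at }t. \tag{18}$$

*Step 3: two consequences of the induction hypothesis.* Let $1\le h\le u-1$. Apply (14) to the triple (16) with $S=\{s\in[u-h]:\beta_{i_{s+h}}>\alpha_{j_s}\}$, if this set is nonempty. Using (8) for the vectors $(\alpha_{j_s})$ and $(\beta_{i_s})$, we get in either case

$$\int(\delta-h)_+=\sum_{s\in S}(\beta_{i_{s+h}}-\alpha_{j_s})\le2(\Gamma_u-\Gamma_h).$$

Subtracting this from (15) gives

$$\int\min(\delta,h)>2\Gamma_h. \tag{19}$$

Next let $S$ index the positive entries among the $h$ largest entries of $\ell$. Apply (14) to the triple (16) with this $S$ and with shift $0$. Since $|S|\le h$ and $c$ is non-increasing and nonnegative, we obtain

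$$\sum_{s=1}^h\ell_{[s]}\le\sum_{s=1}^{|S|}(2c_{k_s}-c_{k_h})\le2\Gamma_h-hc_{k_h}. \tag{20}$$

This also holds when $S$ is empty.

*Step 4: choice of a range of levels.* For each integer $\rho$ with $\kappa_1<\rho\le\kappa_u$, let

$$h_\rho=\#\{s:\kappa_s<\rho\},\qquad z_\rho=\rho+h_\rho,\qquad y_\rho=\mathrm{meas}\{t:\eta(t)\ge\rho\}.$$

Then $1\le h_\rho\le u-1$, the sequence $h_\rho$ is non-decreasing, and $k_{h_\rho}<z_\rho<k_{h_\rho+1}$. The numbers $z_\rho$ enumerate the integers between $k_1$ and $k_u$ that are not in $K$.

By (18), we have $(\xi-\kappa_1)_+=\delta+(\eta-\kappa_1)_+$ everywhere. Integrate this identity, and use (8) and (12) with $k=\kappa_1$ and $l=0$. Since $c_j=0$ for $j\ge k_u$, we find that

$$\sum_{s=1}^u\ell_s+\sum_{\rho=\kappa_1+1}^{\kappa_u}y_\rho\ \le\ \sum_{j\ge k_1}c_j\ =\ \Gamma_u+\sum_{\rho=\kappa_1+1}^{\kappa_u}c_{z_\rho}.$$

In view of (15), it follows that $\sum_{\rho=\kappa_1+1}^{\kappa_u}(y_\rho-c_{z_\rho})<0$. If $\kappa_u=\kappa_1$, and in particular if $u=1$, this is already a contradiction.

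Otherwise, let $R$ be the least integer for which $\sum_{\rho=\kappa_1+1}^{R}(y_\rho-c_{z_\rho})<0$, and let $W=\{\kappa_1+1,\dots,R\}$. By the minimality of $R$, we have $\sum_{\rho=\rho_0}^R(y_\rho-c_{z_\rho})<0$ for every $\rho_0\in W$. Since $h_\rho$ is positive and non-decreasing, summation by parts gives

$$\sum_{\rho\in W}h_\rho y_\rho\le\sum_{\rho\in W}h_\rho c_{z_\rho}\le\sum_{\rho\in W}h_\rho c_{k_{h_\rho}}. \tag{21}$$

*Step 5: summation over the levels.* Bound $\min(\delta,h_\rho)$ by $\delta$ where $\eta<\rho$, and by $h_\rho$ where $\eta\ge\rho$. At most $(R-\eta(t))_+$ elements of $W$ exceed $\eta(t)$. Hence

$$\sum_{\rho\in W}\int\min(\delta,h_\rho)\le\int\delta\,(R-\eta)_++\sum_{\rho\in W}h_\rho y_\rho. \tag{22}$$

Put $e_s=(R-i_s+j_s)_+$ and $n_s=(R-\kappa_s)_+$. The index $s$ is active on a set of measure $\ell_s$, so (18) gives $\int\delta\,(R-\eta)_+\le\sum_s\ell_se_s$.

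The vector $(n_s)$ is non-increasing, and (17), applied to subsets of $\{s:e_s>0\}$, shows that $(e_s)\prec_w(n_s)$. Moreover, $n_s$ is the number of $\rho\in W$ with $h_\rho\ge s$. These facts and (20) yield

$$\int\delta\,(R-\eta)_+\le\sum_{s=1}^u\ell_{[s]}n_s=\sum_{\rho\in W}\sum_{s=1}^{h_\rho}\ell_{[s]}\le\sum_{\rho\in W}\big(2\Gamma_{h_\rho}-h_\rho c_{k_{h_\rho}}\big).$$

Substituting this and (21) into (22), we obtain

$$\sum_{\rho\in W}\int\min(\delta,h_\rho)\le\sum_{\rho\in W}2\Gamma_{h_\rho}.$$

Since $W$ is nonempty, this contradicts (19). ∎

We now turn these inequalities into matrices. The factor 2 can be placed either on the size of the eigenvalues or on their multiplicity.

**Corollary 2.5.** *Suppose that $\alpha\le\beta$ and that $c\in\mathcal D_N^+$ covers $(\alpha,\beta)$. Then there are $\nu,\tilde\nu\in\mathcal S_+(\alpha,\beta)$ with $\nu_j\le2c_j$ and $\tilde\nu_j\le c_{\lceil j/2\rceil}$ for all $j\in[N]$.*

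*Proof.* By Theorem 2.4, the vector $2c$ satisfies (11). Proposition 2.3(d) then provides $\nu$, which can be chosen integral when the data are integral.

To obtain $\tilde\nu$ in the same way, it suffices to prove

$$\sum_{i\in I}\beta_i\le\sum_{j\in J}\alpha_j+\sum_{k\in K}c_{\lceil k/2\rceil}\qquad\forall(I,J,K)\in T_u^N,\ u\in[N]. \tag{23}$$

By (13), the triples $(\alpha,\beta,c)$ satisfying our hypotheses form a rational polyhedral cone. Since (23) is linear, we may assume that the data are integral. After adding a common constant to $\alpha$ and $\beta$, all three vectors are partitions.

We use the rectangle count of [14] and [11, Proposition 3.6]. For integers $k,l\ge0$, the left side of (12) is the number of pairs of cells $(i,j)$, $(i+k,j+l)$ that both lie in the skew diagram $\beta/\alpha$. The right side is the number of such pairs in the diagram of $c$. Transposing the diagrams exchanges $k$ and $l$. Hence the conjugate partitions $\alpha',\beta',c'$, padded with zeros to a common length, satisfy (12) for integer $l$. Both sides of (12) are affine in $l$ between consecutive integers, so $c'$ covers $(\alpha',\beta')$.

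By the first paragraph and Proposition 2.3(b), there is a partition $\mu\le2c'$ with $\mathrm{LR}(\alpha',\mu;\beta')>0$. Thus $\mathrm{LR}(\alpha,\mu';\beta)>0$, so $\mu'$ has at most $N$ parts and satisfies (11). Since $\mu'\le(2c')'=(c_1,c_1,c_2,c_2,\dots)$, this proves (23). ∎

## 3 The optimal value of problem (3)

In this section $a,b\in\mathcal D_q^+$ are fixed. Note that a vector $c\in\mathcal D_q^+$ lies in $\mathcal P(a,b)$ exactly when $d^k\prec_w(c_{k+1},\dots,c_q)$ for every $k$.

For $t\ge0$, the number of indices $i$ with $a_i\le t<b_{i+k}$ is $(N_b(t)-N_a(t)-k)_+$, and the same holds with $a$ and $b$ exchanged. Integrating these two counts gives

$$\sum_id^k_i=\int_0^\infty(|N_a-N_b|-k)_+=\sum_{j>k}w_j. \tag{24}$$

To apply Section 2, we attach signs to the singular values so that all of them move upward.

**Lemma 3.1.** *There are $\alpha\le\beta$ in $\mathcal D_q$ with the following properties.*

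*(i) The vectors $\alpha$ and $\beta$ are signed permutations of $a$ and $b$, and $\mathcal S_+(\alpha,\beta)\subseteq\mathcal S(a,b)$.*

*(ii) For each $k$, the positive numbers among the $\beta_{i+k}-\alpha_i$ are, with multiplicity, the positive entries of $d^k$.*

*(iii) A vector $c\in\mathcal D_q^+$ covers $(\alpha,\beta)$ if and only if $c\in\mathcal P(a,b)$. The vector $\omega$ of Lemma 2.1 equals $w$.*

*Proof.* Form the list of pairs $(\alpha_i,\beta_i)$ in two parts. First write the pairs $(a_j,b_j)$ with $b_j\ge a_j$, in increasing order of $j$. Then write the pairs $(-a_j,-b_j)$ with $b_j<a_j$, in decreasing order of $j$. Both vectors are non-increasing, and $\alpha\le\beta$. Symmetric matrices with eigenvalues $\alpha$ and $\beta$, padded with zeros to size $m\times n$, have singular values $a$ and $b$. This proves (i).

If positions $i$ and $i+k$ lie in different parts, then $\beta_{i+k}\le0\le\alpha_i$. Otherwise they come from original indices $j\le j'$, and $\beta_{i+k}-\alpha_i$ equals $b_{j'}-a_j$ in the first part and $a_{j'}-b_j$ in the second.

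Now consider any $j\le j'$ with $b_{j'}>a_j$. For $j\le h\le j'$ we have $b_h\ge b_{j'}>a_j\ge a_h$. So all these indices lie in the first part, and the positions of $j$ and $j'$ differ by exactly $j'-j$. The same argument applies to the second part when $a_{j'}>b_j$. This proves (ii). Statement (iii) follows from (ii), (8), (12) and (24). ∎

We can now state the main result.

**Theorem 3.2.** *Let $a,b\in\mathcal D_q^+$ and $0\le r<q$.*

*(i) $\mathcal S(a,b)\subseteq\mathcal P(a,b)$.*

*(ii) For every $c\in\mathcal P(a,b)$, some $\nu\in\mathcal S(a,b)$ satisfies $\nu_j\le2c_j$ for all $j\in[q]$.*

*(iii) For every $c\in\mathcal P(a,b)$, some $\nu\in\mathcal S(a,b)$ satisfies $\nu_{r+j}\le c_{r+\lceil j/2\rceil}$ for all $j\in[q-r]$.*

*Proof.* (i) This part is essentially known [1, 16], and we include a short proof. Let $\sigma(X)=a$, $\sigma(Y)=b$ and $\nu=\sigma(X-Y)$. Using a singular value decomposition, write $X-Y=F+E$ with $\mathrm{rank}(F)\le k$ and $\sigma(E)=(\nu_{k+1},\dots,\nu_q,0,\dots,0)$. Let $z=\sigma(Y+F)=\sigma(X-E)$. Weyl's inequality gives $z_{i+k}\le b_i$ and $b_{i+k}\le z_i$, so

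$$a_{i+k}-b_i\le a_{i+k}-z_{i+k},\qquad b_{i+k}-a_i\le z_i-a_i.$$

Thus the positive entries of $d^k$ are bounded by entries of $|a-z|$. These entries have distinct indices, because $a-z$ is positive at those arising from the first inequality and negative at those arising from the second. Mirsky's theorem [12] gives $|a-z|\prec_w\sigma(E)$. Hence $d^k\prec_w(\nu_{k+1},\dots,\nu_q)$.

(ii) Combine Lemma 3.1 with Corollary 2.5.

(iii) Take $\alpha,\beta$ from Lemma 3.1 and $\gamma$ from Lemma 2.2. By (9), the vector $(c_{r+1},\dots,c_q,0,\dots,0)$ covers $(\alpha,\gamma)$. Corollary 2.5 gives $\mu\in\mathcal S_+(\alpha,\gamma)$ with $\mu_j\le c_{r+\lceil j/2\rceil}$ for $j\in[q-r]$. Lemma 2.2 and Lemma 3.1(i) complete the proof. ∎

Theorem 3.2 suggests the following relaxation of problem (3), in which no matrices appear:

$$V_{\phi,r}(a,b)=\inf\Big\{\sum_{j=r+1}^q\phi(c_j):\ c\in\mathcal P(a,b)\Big\}.$$

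**Corollary 3.3.** *For every non-decreasing $\phi:\Re_+\to\Re_+$ with $\phi(0)=0$,*

$$V_{\phi,r}(a,b)\le D_{\phi,r}(a,b)\le2V_{\phi,r}(a,b).$$

*Proof.* The first inequality follows from Theorem 3.2(i). For the second, the vector $\nu$ in Theorem 3.2(iii) satisfies $\sum_{j>r}\phi(\nu_j)\le2\sum_{j>r}\phi(c_j)$, since each $c_j$ is used at most twice. ∎

The next result shows that the constant cannot be improved.

**Proposition 3.4.** *Neither Theorem 3.2(ii) nor Corollary 3.3 holds in all dimensions with a constant smaller than 2, even if $\phi$ is required to be continuous.*

*Proof.* Let $k>v\ge1$ be integers, $m=n=q=k+v$, and $x=1-v/k$. Define

$$(a_i,b_i,c_i)=\begin{cases}(1,\ 1+x,\ 1)&\text{if }i\le k,\\(0,\ 1,\ 0)&\text{if }i>k.\end{cases}$$

The positive entries of $d^h$ consist of $(k-h)_+$ copies of $x$ and $(v-h)_+$ copies of $1$. Each is at most $1$. Their sum is at most $(k-h)_+$, because $(v-h)_+\le(v/k)(k-h)_+$. Hence $c\in\mathcal P(a,b)$.

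Let $I=\{k,q\}$, $J=\{1,k+1\}$ and $K=\{1,q\}$. Then $\pi(I)=(q-2,k-1)$, $\pi(J)=(k-1,0)$ and $\pi(K)=(q-2,0)$. These spectra are realized by the sum $\mathrm{Diag}(0,k-1)+\mathrm{Diag}(q-2,0)$, so $(I,J,K)\in T_2^{2q}$.

For any $q\times q$ matrix $M$, the $q$ largest eigenvalues of $\begin{pmatrix}0&M\\M^T&0\end{pmatrix}$ are the singular values of $M$. Applying (11) to these matrices for $M=X$, $Y$ and $Y-X$, we obtain

$$\nu_1+\nu_q\ge b_k+b_q-a_1-a_{k+1}=2-v/k\qquad\forall\nu\in\mathcal S(a,b). \tag{25}$$

First take $v=1$. If $\nu\le\theta c$, then $\nu_q=0$, and (25) gives $\theta\ge2-1/k$.

Next take $v=k-1$, so that $q=2k-1$. By (25), either $\nu_1\ge1+\frac1{2k}$ or $\nu_q\ge\frac1{2k}$. Let $\phi$ be continuous and non-decreasing, with $\phi(0)=0$, $\phi=1$ on $[\frac1{2k},1]$ and $\phi(1+\frac1{2k})=2k$. Then $D_{\phi,0}(a,b)\ge2k-1$, whereas $V_{\phi,0}(a,b)\le\sum_j\phi(c_j)=k$. Letting $k\to\infty$ proves both claims. ∎

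For convex and concave regularizers the relaxation is exact and has a closed form.

**Theorem 3.5.** *Let $a,b\in\mathcal D_q^+$ and $0\le r<q$.*

*(i) If $\phi$ is convex, then $D_{\phi,r}(a,b)=V_{\phi,r}(a,b)=\sum_{i=1}^{q-r}\phi(d_i^r)$.*

*(ii) If $\phi$ is concave, then $D_{\phi,r}(a,b)=V_{\phi,r}(a,b)=\sum_{k=r+1}^q\phi(w_k)$.*

*In both cases the infimum in (3) is attained. In case (ii), a single pair $(X,Y)$ attains it for all concave $\phi$ and all $r$.*

*Proof.* (i) Every $c\in\mathcal P(a,b)$ satisfies $d^r\prec_w(c_{r+1},\dots,c_q)$, so $V_{\phi,r}(a,b)\ge\sum_i\phi(d^r_i)$. Conversely, take $\alpha,\beta,\gamma$ from Lemmas 3.1 and 2.2. Diagonal matrices show that the non-increasing rearrangement of $\gamma-\alpha$ lies in $\mathcal S_+(\alpha,\gamma)$. By (9) and Lemma 3.1(ii), its positive entries are those of $d^r$. Lemma 2.2 then gives $\nu\in\mathcal S(a,b)$ with $\nu_{r+j}\le d^r_{[j]}$ for all $j$. Together with $V_{\phi,r}\le D_{\phi,r}$, this proves (i).

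(ii) By Lemmas 2.1 and 3.1, we have $w\in\mathcal S(a,b)$. It remains to show that

$$\sum_{j>r}\phi(c_j)\ge\sum_{j>r}\phi(w_j)\qquad\forall c\in\mathcal P(a,b).$$

On any finite set of points, $\phi$ agrees with a nonnegative combination of functions $\min(t,\tau)$ with $\tau>0$, by piecewise linear interpolation. So it suffices to treat $\phi(t)=\min(t,\tau)$. For $x\in\mathcal D_q^+$, we have

$$\sum_{j>r}\min(x_j,\tau)=\min_{r\le k\le q}\Big\{(k-r)\tau+\sum_{j>k}x_j\Big\}.$$

By (6) and (24), $\sum_{j>k}c_j\ge\sum_{j>k}w_j$ for every $k$. The claim follows. ∎

Taking $r=0$ gives the optimal form of inequality (5).

**Corollary 3.6.** *Let $\phi$ be concave, $a=\sigma(X)$ and $b=\sigma(Y)$. Then*

$$\sum_{i=1}^q\phi(\sigma_i(X-Y))\ \ge\ \sum_{k=1}^q\phi(w_k(a,b))\ \ge\ \sum_{i=1}^q|\phi(a_i)-\phi(b_i)|.$$

*For every $a,b\in\mathcal D_q^+$, the first inequality is an equality for some $X$ and $Y$ with these singular values.*

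*Proof.* Only the second inequality needs proof. Both of its sides are additive and positively homogeneous in the non-decreasing function $\phi$, so we may again take $\phi(t)=\min(t,\tau)$. The last sum is then $\int_0^\tau|N_a-N_b|$, which is at most $\sum_k\min(w_k,\tau)$ by (7). ∎

**Remark 1** By Theorem 3.5(i), $\mathcal P(a,b)$ consists of the vectors that obey the sharp lower bounds for all convex *partial* regularizers. The bounds for convex and concave *full* regularizers do not suffice for Theorem 3.2(ii) with any constant, even when Weyl's inequalities are added.

To see this, let $M\ge2$ and $q=M^2+2$. Put $a_{2i-1}=a_{2i}=M-i$ and $b_{2i-1}=b_{2i}=M-i+1$ for $i\le M$, and set the other entries to zero. The nonzero entries of $d^0$ and $d^1$ are $2M$ and $M$ ones, respectively, and $d^k=0$ for $k\ge2$. The vector $c=(2M,1,1/M,\dots,1/M)$ satisfies

$$d^0\prec_wc,\qquad\sum_{j>k}c_j\ge\sum_{j>k}w_j,\qquad c_{k+1}\ge d^k_{[1]}\qquad(0\le k<q),$$

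so it obeys all the bounds just mentioned. However, $c_2+\dots+c_{M+1}<2$, while every $\nu\in\mathcal S(a,b)$ has $\nu_2+\dots+\nu_{M+1}\ge M$.

## 4 Exact penalization for singular value constraints

Let $\Sigma\subseteq\mathcal D_q^+$ be nonempty and closed, and let $\Omega=\{X\in\Re^{m\times n}:\sigma(X)\in\Sigma\}$. We compare the problem

$$\min_{X\in\Omega}g(X) \tag{26}$$

with the penalty model

$$\min_{X\in\mathcal X}\ g(X)+\lambda P(X),\qquad P(X)=\inf_{b\in\Sigma}V_{\phi,0}(\sigma(X),b). \tag{27}$$

**Assumption 1.** *The set $\mathcal X$ contains $\Omega$, the function $g:\mathcal X\to\Re$ satisfies (2) on $\mathcal X$, and $\phi(t)>0$ for $t>0$.*

The first two parts of the next theorem combine Section 3 with the arguments of [9, Theorems 2.1 and 2.2].

**Theorem 4.1.** *Suppose that Assumption 1 holds and that (26) has an optimal solution. Let $\theta=1$ if $\phi$ is convex or concave, and $\theta=2$ otherwise.*

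*(i) If $\lambda>\theta L$, then (26) and (27) have the same global minimizers.*

*(ii) If $\lambda\ge\theta L$ and $\phi$ is continuous at $0$, then every local minimizer of (26) is a local minimizer of (27).*

*(iii) Let $\phi$ be concave. Suppose that $Q:\mathcal X\to\Re_+$ vanishes on $\Omega$, and that (i) holds with $Q$ in place of $P$ for every $g$ and $L$ as above. Then $Q\ge P$ on $\mathcal X$.*

*Proof.* Let $\Delta(X)=\inf_{Y\in\Omega}\Phi(X,Y)$. By orthogonal invariance, $\Delta(X)=\inf_{b\in\Sigma}D_{\phi,0}(\sigma(X),b)$. Corollary 3.3 and Theorem 3.5 give $P\le\Delta\le\theta P$. If $X$ has spectral norm distance $\epsilon>0$ from the closed set $\Omega$, then $\Delta(X)\ge\phi(\epsilon)>0$. Hence $P$ vanishes exactly on $\Omega$.

(i) Let $g^*$ be the optimal value of (26). By (2), $g(X)\ge g^*-L\Delta(X)$ for $X\in\mathcal X$. Therefore

$$g(X)+\lambda P(X)\ge g^*+(\lambda-\theta L)P(X). \tag{28}$$

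The right side exceeds $g^*$ outside $\Omega$, and the two objectives agree on $\Omega$.

(ii) Let $X^*$ minimize $g$ over the points of $\Omega$ within spectral norm distance $2\epsilon$ of $X^*$. For $X\in\mathcal X$ sufficiently close to $X^*$, we have $\sigma_1(X-X^*)<\epsilon$ and $\Phi(X,X^*)<\phi(\epsilon)$. Every $Y\in\Omega$ with $\Phi(X,Y)\le\Phi(X,X^*)$ then satisfies $\sigma_1(X-Y)<\epsilon$, so $g(Y)\ge g(X^*)$. Such points $Y$ determine $\Delta(X)$. Thus (28) holds near $X^*$ with $g(X^*)$ in place of $g^*$.

(iii) By (5), $\Phi$ satisfies the triangle inequality. Hence $g=-\Delta=-P$ satisfies (2) with $L=1$, and every point of $\Omega$ solves (26) with value $0$. The hypothesis on $Q$ gives $-P+\lambda Q\ge0$ on $\mathcal X$ for every $\lambda>1$. Now let $\lambda\downarrow1$. ∎

**Remark 2** (i) For prescribed singular values $\Sigma=\{b\}$ and concave $\phi$, the penalty is $P(X)=\sum_k\phi(w_k(\sigma(X),b))$. It can be evaluated by sorting $2q$ numbers. By Theorem 4.1(iii), it is the smallest penalty that is exact for all objectives satisfying (2) and all $\lambda>L$.

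(ii) For the rank constraint $\Sigma=\{b\in\mathcal D_q^+:b_{r+1}=0\}$, the case $h=1$ of (6), which is Weyl's inequality, gives $c_j\ge\sigma_{r+j}(X)$. The truncated singular value decomposition attains these bounds. Thus $P(X)=\Delta(X)=\sum_{i>r}\phi(\sigma_i(X))$ for every $\phi$, and we recover the partial regularizer of [9].

The vector counterpart of (2) in [9] is the condition

$$|f(x)-f(y)|\le L\sum_{i=1}^q\phi(|x_i-y_i|)\qquad\forall x,y\in\Re^q. \tag{29}$$

For convex $\phi$, it follows from (4) that (29) passes from $f$ to $f\circ\sigma$ with the same constant. Our last result determines the loss for concave $\phi$.

**Theorem 4.2.** *Let $\phi$ be concave and positive on $(0,\infty)$, and let $f:\Re^q\to\Re$ be invariant under signed permutations. Put*

$$\Lambda_q=\sup_{t>0}\frac{q\,\phi(t)}{\phi(qt)}.$$

*(i) The function $f\circ\sigma$ satisfies (2) on $\Re^{m\times n}$ if and only if $|f(a)-f(b)|\le L\sum_k\phi(w_k(a,b))$ for all $a,b\in\mathcal D_q^+$.*

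*(ii) If $f$ satisfies (29), then $f\circ\sigma$ satisfies (2) with constant $\Lambda_qL$. No factor smaller than $\Lambda_q$ works for all such $f$.*

*Proof.* Statement (i) follows from Corollary 3.6.

For (ii), take $\alpha,\beta$ from Lemma 3.1, so that $f(a)=f(\alpha)$ and $f(b)=f(\beta)$. The proof of Lemma 2.1 matches the entries of $\alpha$ with those of $\beta$. Matched entries are either equal or the two endpoints of a component of some $E_k$. Each $E_k$ has at most $q$ components, with total length $w_k$. By (29), permutation invariance and Jensen's inequality,

$$|f(a)-f(b)|\le L\sum_kq\,\phi(w_k/q)\le\Lambda_qL\sum_k\phi(w_k).$$

The first claim now follows from (i).

For sharpness, fix $t>0$, and let $b_i=2(q-i)t$ and $a_i=b_i+t$. Let $f(x)$ be the minimum of $\sum_i\phi(|x_i-y_i|)$ over all signed permutations $y$ of $b$. Since $\phi$ is subadditive, $f$ satisfies (29) with $L=1$. Each $a_i$ is an odd multiple of $t$ and each $y_i$ is an even multiple, so $f(a)=q\phi(t)$, while $f(b)=0$. Since $w(a,b)=(qt,0,\dots,0)$, part (i) shows that the constant for $f\circ\sigma$ is at least $q\phi(t)/\phi(qt)$. ∎

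**Remark 3** For the $\ell_p$ regularizer, $\Lambda_q=q^{1-p}$. For the Log, Capped-$\ell_1$, MCP and SCAD regularizers, letting $t\to\infty$ gives $\Lambda_q=q$. For all of these, a constant that is valid in the vector condition (29) may therefore have to grow with the dimension before it is valid in the matrix condition (2).

## 5 Concluding remarks

We determined how small a partial regularizer of $X-Y$ can be when the singular values of $X$ and $Y$ are prescribed. The answer is exact for convex and concave regularizers, and it is within a sharp factor of 2 for all non-decreasing ones. The main tool is Theorem 2.4, which shows that the Thompson–Freede inequalities (13) imply every Horn inequality once the spectrum of the perturbation is doubled.

For a regularizer that is neither convex nor concave, evaluating $V_{\phi,r}$ still requires minimizing a separable nonconvex function over an explicit polyhedron. We have not addressed the complexity of that problem.

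## References

[1] K. M. R. Audenaert. A generalisation of Mirsky's singular value inequalities. arXiv:1410.4941, 2014.

[2] H. Bercovici, W. S. Li, and D. Timotin. The Horn conjecture for sums of compact selfadjoint operators. *Amer. J. Math.*, 131(6):1543–1567, 2009. Numbering as in arXiv:0709.1088.

[3] S. Bi and S. Pan. Error bounds for rank constrained optimization problems and applications. *Oper. Res. Lett.*, 44(3):336–341, 2016.

[4] S. Foucart. Concave Mirsky inequality and low-rank recovery. *SIAM J. Matrix Anal. Appl.*, 39(1):99–103, 2018.

[5] W. Fulton. Eigenvalues, invariant factors, highest weights, and Schubert calculus. *Bull. Amer. Math. Soc.*, 37(3):209–249, 2000.

[6] D. Hundertmark and B. Simon. An optimal $L^p$-bound on the Krein spectral shift function. *J. Anal. Math.*, 87:199–208, 2002.

[7] A. A. Klyachko. Stable bundles, representation theory and Hermitian operators. *Selecta Math.*, 4(3):419–445, 1998.

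[8] A. Knutson and T. Tao. The honeycomb model of $GL_n(\mathbb C)$ tensor products I: proof of the saturation conjecture. *J. Amer. Math. Soc.*, 12(4):1055–1090, 1999.

[9] Z. Lu, X. Li, and S. Xiang. Exact penalization for cardinality and rank constrained optimization problems via partial regularization. Preprint, 2021, revised 2022.

[10] A. W. Marshall, I. Olkin, and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Springer, second edition, 2011.

[11] P. R. W. McNamara. Necessary conditions for Schur-positivity. *J. Algebraic Combin.*, 28(4):495–507, 2008. Numbering as in arXiv:0706.1800.

[12] L. Mirsky. Symmetric gauge functions and unitarily invariant norms. *Quart. J. Math. Oxford*, 11:50–59, 1960.

[13] Y. Qian, S. Pan, and Y. Liu. Calmness of partial perturbation to composite rank constraint systems and its applications. arXiv:2102.10373, 2021.

[14] V. Reiner, K. M. Shaw, and S. van Willigenburg. Coincidences among skew Schur functions. *Adv. Math.*, 216(1):118–152, 2007.

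[15] R. C. Thompson. The behavior of eigenvalues and singular values under perturbations of restricted rank. *Linear Algebra Appl.*, 13:69–78, 1976.

[16] R. C. Thompson and L. J. Freede. On the eigenvalues of sums of Hermitian matrices. *Linear Algebra Appl.*, 4:369–376, 1971.

[17] M.-C. Yue and A. M.-C. So. A perturbation inequality for concave functions of singular values and its applications in low-rank matrix recovery. *Appl. Comput. Harmon. Anal.*, 40(2):396–416, 2016.
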